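# Globally Exciting Inputs and Robust Global Convergence of Moving Horizon Estimation-based Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moving horizon estimation (MHE)-based training of two-layer feedforward neural networks (FNNs) with rectified linear unit (ReLU) activations and unit output weights. The existing guarantee is local: the initial and the ideal weights must activate the same nodes on every training input. We remove this assumption. For at least three inputs, any width and any window length, we show that a single finite input set, processed periodically, makes regularized MHE robustly globally exponentially stable up to a permutation of the hidden nodes. The error bound holds simultaneously for all initial states, all bounded fitting errors, all choices of minimizers, and all ideal weights in any prescribed compact subset of an explicit open set of full measure. Independent random inputs have this property except with a probability that is exponentially small in their number.

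## I. Introduction

Training an FNN can be regarded as estimating the constant state of a dynamical system. This viewpoint has led to methods based on the extended Kalman filter [2], [3] and on MHE [4]. The standard goal for an MHE scheme is robust global exponential stability [5]: the influence of any initial error decays exponentially, and the remaining error is proportional to the disturbance.

The closest work to ours is that of Yang, Lopez, and Müller [1]. For two-layer ReLU networks with unit output weights, they give a sufficient condition for local observability and design persistently exciting inputs. Their convergence theorem [1, Th. 6] treats $k$ mini-batches used periodically. It bounds the asymptotic weight error by a multiple of the fitting error, with a gain that carries a factor $k$. The theorem assumes that the ideal weights share the activation pattern of the initial weights on the whole training set, and the estimates are constrained to keep that pattern. An unconstrained, regularized scheme is tested in [1, Sec. V-B] without a convergence proof. That scheme is an incremental proximal method [6], and it is related to proximity MHE for linear systems [7].

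Observability alone does not yield a global result. Identifiability of ReLU networks has been studied in detail [8], [9], [10], but an identifiable network may still be hard to train. For the very architecture considered here, the population loss has spurious local minima, even with Gaussian inputs and orthonormal ideal weights [11], [12]. The recovery guarantees of [13], [14] accordingly rely on a tensor initialization. Convergence from arbitrary initial states is known for online phase retrieval [15], and for stochastic gradient models whose noise is assumed able to jump into a neighborhood of the minimizers [16]. These two results use fresh randomness at every step, and their exceptional event may depend on the initial state. We know of no earlier guarantee for the present architecture that covers all initial states under one fixed finite dataset.

In this paper, we prove such a guarantee for the regularized scheme. Theorem 3 provides finite input sets for which the estimates $W_t$ satisfy

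$$d(W_t,W^*)\le C\rho^t\,d(W_0,W^*)+C\bar\epsilon,\qquad t\ge0. \tag{1}$$

Here $d$ is the distance up to permutation, $\rho<1$, and $\bar\epsilon$ bounds the fitting errors. Once the inputs are fixed, (1) is a deterministic worst-case statement. Neither $W_0$ nor $\bar\epsilon$ is restricted, and the same inputs serve all ideal weights $W^*$ in a compact class. The proof uses compactness, so it does not quantify the constants or the number of samples required.

Several ideas come from elsewhere. Deducing recurrence from a deterministic control model and a drift condition is classical [17], and Lemma 4 follows the pattern of weak Harris theorems [18]. The simultaneous convergence of all initial states is a form of synchronization by noise [19]. Our proof of it was suggested by Buzzi's theorem that piecewise isometries have zero entropy [20]. The versions needed here are proved below.

Our contributions are threefold: (i) we show that MHE has no invariant set that avoids the ideal weights and their permutations; (ii) we show that one input sequence steers all states of a bounded set close to these weights at once; (iii) we establish (1), and we obtain an asymptotic gain of order $\log k$ for small fitting errors.

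Section II contains the setting and basic estimates. Section III proves the steering results. Section IV establishes convergence of the training method, and Section V concludes.

## II. Preliminaries

Let $\sigma(a)=\max\{a,0\}$, and let $\chi(a)$ be $1$ for $a>0$ and $0$ otherwise. Both act entrywise. We use the Euclidean norm for vectors, the Frobenius norm for weight matrices, and the operator norm for linear maps on weight matrices. The indicator vector of an index set $S$ is $\mathbf 1_S$, and $e_j=\mathbf 1_{\{j\}}$. The constants $C,c>0$ and $\rho\in(0,1)$ may change between occurrences.

### A. Two-layer FNNs and regular weights

As in [1], the state is a constant matrix $W=[w_1,\dots,w_n]\in\mathbb R^{m\times n}$, and the output is

$$h(W,u)=\sum_{j=1}^n\sigma(w_j^\top u).$$

We assume $m\ge3$ and $n\ge2$; Remark 2 treats $m=2$. Let $W^*$ be the ideal weights, let $f=h(W^*,\cdot)$, and let $\mathbb W^*$ be the set of column permutations of $W^*$. We write $d(W,W^*)$, or briefly $d(W)$, for the distance from $W$ to $\mathbb W^*$.

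**Definition 1.** A weight matrix is *regular* if its columns are pairwise linearly independent and no nonempty set of its columns sums to zero.

Regular matrices form an open set of full measure. Part (a) of the next lemma is the observability rank condition for these matrices; compare [1, Th. 1] and the analysis of collinear nodes in [8].

**Lemma 1.** *The matrices $u\chi(W^\top u)^\top$, taken over the inputs $u$ for which $W^\top u$ has no zero entry, span the whole weight space in each of the following cases.*

*(a) The columns of $W$ are pairwise linearly independent.*

*(b) The input space is a plane, and $u$ is restricted to an open arc of the unit circle of length greater than $\pi$. The columns are nonzero, no two point in the same direction, and at most one pair points in opposite directions.*

*Proof.* The inputs that produce a given pattern $\chi(W^\top u)$ span the input space. It therefore suffices to show that the patterns span all vectors $e_j$. Crossing $w_j^\perp$ at a point that lies on no other such hyperplane changes the pattern by $\pm e_j$. This proves (a).

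In (b), the arc meets every line $w_j^\perp$, so we obtain $e_j$ for every unpaired column. If $w_i$ and $w_j$ are opposite, crossing their common line gives $e_i-e_j$. Every pattern contains exactly one of $i$ and $j$, so we also obtain $e_i$ and $e_j$. ∎

### B. MHE problem and basic estimates

The training set consists of $k$ mini-batches of $N_1\ge1$ pairs $(u_i,\tilde y_i)$, where $\tilde y_i=f(u_i)+\epsilon_i$ and $|\epsilon_i|\le\bar\epsilon$. The mini-batches are used periodically, and $\mathbb Z_t$ is the index set used at time $t$. For a fixed $\gamma>0$, the estimate is updated by

$$W_t\in\operatorname*{arg\,min}_{W}\ \|W-W_{t-1}\|^2+\gamma\sum_{i\in\mathbb Z_t}\big(h(W,u_i)-\tilde y_i\big)^2. \tag{2}$$

Every minimizer is called a *successor* of $W_{t-1}$, and every sequence of successors is a *trajectory*.

The cost is continuous, and comparison with $W=W_{t-1}$ bounds its minimizers. Hence the set of successors is nonempty, compact, and upper semicontinuous in the state and the data. In particular, if all trajectories of a given length from a compact set end in an open set, this remains true for nearby initial states and data. Permuting the columns of a state permutes those of its successors.

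**Definition 2.** The training inputs are *globally exciting* for a set $\mathcal T\subset\mathbb R^{m\times n}$ if there are $C$ and $\rho<1$ such that (1) holds for every $W^*\in\mathcal T$, every $\bar\epsilon\ge0$, all errors bounded by $\bar\epsilon$, and every trajectory of (2).

A *block* is a sequence of $T$ mini-batches. Its *margin* is $\mu=\min_{i,j}|u_i^\top w_j^*|/\|u_i\|$, where $i$ runs over its inputs. If $\mu>0$, let $H_t$ be the Jacobian at $W^*$ of the outputs of the $t$th mini-batch, and put

$$Q_T=(\mathrm I+\gamma H_T^\top H_T)^{-1}\cdots(\mathrm I+\gamma H_1^\top H_1)^{-1}.$$

We also write $\kappa=\sqrt{\gamma N_1}$.

**Lemma 2.** *For any ideal weights, every trajectory $W_0,\dots,W_T$ over a block has the following properties.*

*(a) $d(W_t)\le2d(W_{t-1})+\kappa\bar\epsilon$.*

*(b) If $2d(W_0)+2T\kappa\bar\epsilon<\mu$, then $d(W_T)\le\|Q_T\|d(W_0)+T\kappa\bar\epsilon$. For $\bar\epsilon=0$, the map $W_0\mapsto W_T$ is single-valued, affine and nonexpansive on the open ball of radius $\mu/2$ around each element of $\mathbb W^*$.*

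*(c) There is $\beta_T\in[0,1]$, depending only on the inputs, such that $\|W_T\|^2\le\beta_T\|W_0\|^2+\gamma\sum_i\tilde y_i^2$. Consequently,*

$$d(W_T)\le\sqrt{\beta_T}\,d(W_0)+2\|W^*\|+\Big(\gamma\sum_i\tilde y_i^2\Big)^{1/2}. \tag{3}$$

*One can take $\beta_T<1$ if the inputs positively span $\mathbb R^m$. For concatenated blocks, one can take the product of their constants.*

*Proof.* Comparing the cost at $W_t$ with the cost at any $W^\circ\in\mathbb W^*$ gives $\|W_t-W_{t-1}\|\le\|W_{t-1}-W^\circ\|+\kappa\bar\epsilon$. Thus

$$\|W_t-W^\circ\|\le2\|W_{t-1}-W^\circ\|+\kappa\bar\epsilon, \tag{4}$$

which proves (a).

For (b), we may assume that $W^*$ is the element of $\mathbb W^*$ closest to $W_0$. Put $E_t=W_t-W^*$. On the open ball of radius $\mu$ around $W^*$, the outputs are linear in $W$, so the cost is a strictly convex quadratic. If $2\|E_{t-1}\|+\kappa\bar\epsilon<\mu$, then (4) places $W_t$ in this ball. With $\varepsilon_t$ denoting the vector of errors, it follows that

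$$E_t=(\mathrm I+\gamma H_t^\top H_t)^{-1}(E_{t-1}+\gamma H_t^\top\varepsilon_t).$$

The error term has norm at most $\sqrt\gamma\|\varepsilon_t\|\le\kappa\bar\epsilon$. Induction gives $\|E_t\|\le\|E_0\|+t\kappa\bar\epsilon$, so the formula applies at all $T$ steps. This proves (b).

For (c), the cost of $sW_t$, $s>0$, is minimal at $s=1$. With $h_i=h(W_t,u_i)$, positive homogeneity gives $\langle W_{t-1}-W_t,W_t\rangle=\gamma\sum_{i\in\mathbb Z_t}h_i(h_i-\tilde y_i)$. Since $2h_i(h_i-\tilde y_i)\ge h_i^2-\tilde y_i^2$, summing over $t$ yields

$$\|W_T\|^2\le\|W_0\|^2-D+\gamma\sum_i\tilde y_i^2,\qquad D=\sum_{t=1}^T\Big(\|W_t-W_{t-1}\|^2+\gamma\sum_{i\in\mathbb Z_t}h(W_t,u_i)^2\Big).$$

Let $1-\beta_T$ be the minimum of $D$ over arbitrary sequences of matrices with $\|W_0\|=1$. It is attained and lies in $[0,1]$. It vanishes only if some $W_0\ne0$ has $h(W_0,u_i)=0$ for all $i$, which is impossible for positively spanning inputs. Since $D$ is homogeneous of degree two, the inequality in (c) follows. The last assertion follows by iterating it. ∎

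### C. Random inputs

**Assumption 1.** The inputs are independent and identically distributed, with $\mathbb E\|u\|^2<\infty$. Their support contains a ball $\{\|u\|\le r_0\}$ with $r_0>0$. Moreover, $u\ne0$ almost surely, and $u/\|u\|$ has a bounded density on the sphere.

Examples are nondegenerate centered Gaussian distributions and uniform distributions on centered balls or cubes.

For a nonempty compact set $A$, let $\bar d(A)=\max_{W\in A}d(W)$. Let $\Phi_T(A)$ be the set of endpoints of all error-free trajectories of length $T$ starting in $A$, and define

$$F_T(s)=\bar d\big(\Phi_T(\{d\le s\})\big).$$

The quantities $\bar d(\Phi_T(A))$ and $F_T(s)$ are upper semicontinuous in the inputs and hence measurable. In all probabilistic statements about a block, its mini-batches are independent.

**Lemma 3.** *Let $W^*$ be regular and let Assumption 1 hold. Then $\mathbb P(\mu\le s)\le CTs$, and $\beta_T$ can be chosen so that $\mathbb E\|Q_T\|^2+\mathbb E\beta_T\le C\rho^T$. Moreover, there is $T_0$ such that*

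$$\mathbb E F_{T_0}(s)^2\le s^2/2 \tag{5}$$

*for all sufficiently small and all sufficiently large $s$.*

*Proof.* The first bound follows from the bounded density and a union bound.

By Lemma 1(a), the stacked Jacobian of $mn$ mini-batches has full column rank with positive probability. Each factor of $Q_{mn}$ fixes the kernel of its $H_t$ and strictly shortens every vector outside it. Hence $\|Q_{mn}\|<1$ on this event. Likewise, the inputs of $2m$ mini-batches positively span $\mathbb R^m$ with positive probability. Multiplying over independent sub-blocks gives the exponential bounds.

By Lemma 2, $F_T(s)\le2^Ts$ always, and $F_T(s)\le\|Q_T\|s$ if $2s<\mu$. The upper limit of $\mathbb EF_T(s)^2/s^2$ as $s\to0$ is therefore at most $\mathbb E\|Q_T\|^2$. By (3), its upper limit as $s\to\infty$ is at most $\mathbb E\beta_T$. Choose $T_0$ so that both are below $1/2$. ∎

The following lemma reduces global convergence to a reachability property.

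**Lemma 4.** *Let $X_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with $X_0$ deterministic. Suppose that there are $K\ge1$ and $\delta,R>0$ such that:*

1. *$X_{t+1}\le KX_t$;*
2. *$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t/2$ whenever $X_t\le\delta$ or $X_t\ge R$;*
3. *for every $R'$ there are $T$ and $p\in(0,1]$ such that $\mathbb P(\min_{0\le l\le T}X_{t+l}\le\delta/2\mid\mathcal F_t)\ge p$ whenever $X_t\le R'$.*

*Then $\mathbb EX_t\le C\rho^tX_0$, with constants depending only on these data.*

*Proof.* The first two conditions give $\mathbb E[X_{t+T}\mid\mathcal F_t]\le2^{-T}X_t+2KR$. Take $R'=\max\{8KR,\delta\}$, with corresponding $T\ge2$ and $p$.

The process $\psi_t=\min\{X_t,\delta\}$ is a supermartingale. On $\{X_t\le R'\}$ it satisfies $\mathbb E[\psi_{t+T}\mid\mathcal F_t]\le(1-p/2)\psi_t$. This follows from the second condition if $X_t\le\delta$, and otherwise from optional stopping at the first visit to $[0,\delta/2]$.

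Put $\alpha=p\delta/(4K^TR')$ and $V_t=\psi_t+\alpha X_t$, so that $\alpha X_t\le V_t\le(1+\alpha)X_t$. If $X_t\le R'$, then $\alpha X_{t+T}\le p\psi_t/4$, and hence $\mathbb E[V_{t+T}\mid\mathcal F_t]\le(1-p/4)V_t$. If $X_t>R'$, then $\mathbb E[V_{t+T}\mid\mathcal F_t]\le V_t-\alpha X_t/2$. Thus $\mathbb EV_t$ contracts by a fixed factor every $T$ steps. The first condition covers the intermediate times. ∎

## III. Steering analysis of the weight estimates

In this section, the inputs are treated as controls acting on the estimate. Throughout, $W^*$ is regular, the data are error-free, and each step uses a single input of norm at most $r_0$.

### A. Steps with a single sample

Write the input as $\sqrt{\lambda/\gamma}\,u$, with $\|u\|=1$ and $\lambda\in(0,\gamma r_0^2]$. We call this a step at $u$, and we call it *small* when $\lambda$ is small. With $a=W^\top u$ and $y=f(u)$, the successors of $W$ are the matrices $W+u(a'-a)^\top$, where $a'$ minimizes

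$$\|a'-a\|^2+\lambda\Big(\sum_j\sigma(a'_j)-y\Big)^2. \tag{6}$$

The *residual* is $r=y-\sum_j\sigma(a_j)$. We write $r(u)$ when the input varies.

**Lemma 5.** *The minimizers of (6) are as follows.*

*(a) If $r\le0$, the unique minimizer is $a_j'=a_j-\min\{\sigma(a_j),\theta\}$, where $\theta\ge0$ is the unique solution of*

$$\theta=\lambda\Big(\sum_j\sigma(a_j-\theta)-y\Big). \tag{7}$$

*We have $\theta\le\lambda|r|$, and $\theta>0$ if $r<0$.*

*(b) If $r>0$, the minimizers are the vectors $a+\theta\mathbf 1_S$, where*

$$S\in\operatorname*{arg\,min}_{S'}\frac{y-\mathbf 1_{S'}^\top a}{\sqrt{1/\lambda+|S'|}},\qquad\theta=\frac{y-\mathbf 1_S^\top a}{1/\lambda+|S|}. \tag{8}$$

*The new residual is $\theta/\lambda$. Moreover, $r/(1/\lambda+n)\le\theta\le\lambda r$ and $\{j:a_j\ge0\}\subseteq S\subseteq\{j:a_j\ge-\theta\}$.*

*(c) If $\lambda|r|<\min_j|a_j|$, the unique minimizer is $a+r\chi(a)/(1/\lambda+\|\chi(a)\|^2)$.*

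*(d) Let $a$ and $y$ depend continuously on $s\in[0,s_1]$, $s_1>0$, with $r>0$ throughout. Suppose that the indices are partitioned into fixed sets $A$, $B$ and $J\ne\emptyset$, with $a_j\ge0$ on $A$, $a_j<0$ on $B$, and $a_j=-s$ on $J$. Then, for every sufficiently small $\lambda$, there is $s$ at which every optimal $S$ consists of $A$ and exactly one element of $J$.*

*Proof.* (a) The cost dominates the strictly convex function $\|a'-a\|^2+\lambda\sigma(\sum_j\sigma(a_j')-y)^2$. Equation (7) has a unique solution by monotonicity, and the stated bounds follow from it. The stated point satisfies $a_j-a_j'\in\theta\,\partial\sigma(a_j')$ for all $j$, so it minimizes the convex function. The two functions agree there.

(b) The cost dominates

$$\|a'-a\|^2+\lambda\sigma\Big(y-\sum_j\sigma(a_j')\Big)^2=\min_S\Big(\|a'-a\|^2+\lambda\sigma(y-\mathbf 1_S^\top a')^2\Big).$$

For each $S$ we have $y-\mathbf 1_S^\top a\ge r>0$. The corresponding term has the unique minimizer $a+\theta\mathbf 1_S$, with value $(y-\mathbf 1_S^\top a)^2/(1/\lambda+|S|)$.

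For an optimal $S$, that term attains the displayed minimum at $a'=a+\theta\mathbf 1_S$. Hence $y-\sum_j\sigma(a_j')=y-\mathbf 1_S^\top a'=\theta/\lambda>0$. The lower bound therefore equals the cost at these points, which proves (8). The same identity gives $a_j'\ge0$ on $S$ and $a_j\le0$ off $S$. Adding an index with $a_j=0$ would lower the value, so all such indices lie in $S$. The bounds on $\theta$ follow from (8) and $a'\ge a$.

(c) This follows from (a) and (b), since $\theta<\min_j|a_j|$.

(d) Take $\lambda$ so small that $\lambda r<|a_j|$ on $B$ for all $s$, and $\lambda r<s_1$. An optimal $S$ then consists of $A$ and some $l$ elements of $J$. Its value is $\varphi_s(l)=(r+ls)^2/(b+l)$, where $b=1/\lambda+|A|$.

We have $\varphi_0(1)<\varphi_0(0)$, whereas only $l=0$ is optimal at $s_1$. Let $\bar s$ be the first point at which $\varphi_s(1)=\varphi_s(0)$. There, $\bar s=r(\sqrt{1+1/b}-1)$. Strict concavity of the square root gives $r+l\bar s>r\sqrt{1+l/b}$ for $l\ge2$, that is, $\varphi_{\bar s}(l)>\varphi_{\bar s}(0)$. Hence $l=1$ is the unique optimum for $s$ slightly below $\bar s$. ∎

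Part (d) shows that a step can separate nodes with identical weights.

### B. Invariant sets

**Definition 3.** A nonempty closed set $\mathcal L\subseteq\mathbb R^{m\times n}$ is *invariant* if, for every $W\in\mathcal L$ and every $(u,\lambda)$, at least one successor of $W$ lies in $\mathcal L$.

We will show that every invariant set meets $\mathbb W^*$. Let $\pi_{\mathcal U}$ denote the orthogonal projection onto a subspace $\mathcal U\subseteq\mathbb R^m$. A two-dimensional subspace $\mathcal U$ is a *regular plane* if $\pi_{\mathcal U}W^*$ is regular. Regularity excludes finitely many proper algebraic subsets of the planes, so regular planes form an open dense set.

A unit vector is *admissible* if it is orthogonal to a regular plane. Since $m\ge3$, admissible vectors exist. They form a symmetric set, which is open because a small rotation keeps a plane regular.

We first show that it suffices to approach the ideal weights on a plane.

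**Lemma 6.** *For every regular plane $\mathcal U$ there is $\delta_{\mathcal U}>0$ with the following property. If an invariant set $\mathcal L$ contains a state $W$ with $\|\pi_{\mathcal U}(W-W^\circ)\|<\delta_{\mathcal U}$ for some $W^\circ\in\mathbb W^*$, then $W^\circ\in\mathcal L$.*

*Proof.* By Lemma 1, there are finitely many unit vectors $u_i\in\mathcal U$, with margin $\delta_{\mathcal U}>0$ and patterns $\chi_i=\chi(W^{\circ\top}u_i)$, such that the $u_i\chi_i^\top$ span the matrices with columns in $\mathcal U$. The same $u_i$ serve every $W^\circ$.

Among the states of $\mathcal L$ with the same $\mathcal U^\perp$-component as $W$, choose one whose planar error $E=\pi_{\mathcal U}(W-W^\circ)$ has least norm. If $E\ne0$, then $r(u_i)=-\langle E,u_i\chi_i^\top\rangle\ne0$ for some $i$. By Lemma 5(c), a small step at $u_i$ reduces $\|E\|$, a contradiction. Thus a planar error below $\delta_{\mathcal U}$ can be removed within $\mathcal L$ without changing the $\mathcal U^\perp$-component.

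Now choose $W\in\mathcal L$ with zero planar error such that $E=W-W^\circ$ has least norm. Suppose that $E\ne0$. The $\chi_i$ span $\mathbb R^n$, so $z=E\chi_i\in\mathcal U^\perp$ is nonzero for some $i$. Let $u$ be the normalization of $u_i+sz$, with $s>0$ small. Both $W$ and $W^\circ$ have pattern $\chi_i$ at $u$, and $r(u)=-u^\top z<0$.

A small step at $u$ subtracts a small positive multiple of $z\chi_i^\top$ from the $\mathcal U^\perp$-component of the error. This reduces its norm, since $\langle E,z\chi_i^\top\rangle=\|z\|^2$. The step creates a planar error below $\delta_{\mathcal U}$, which can be removed as above. This contradicts minimality. ∎

The next lemma deals with large states. The idea is that a slight tilt of the input turns a very large weight into a freely adjustable bias.

**Lemma 7.** *An invariant set $\mathcal L$ that does not meet $\mathbb W^*$ is bounded.*

*Proof.* Fix an admissible $v$ and a regular plane $\mathcal U\perp v$. We call $v^\top w_j$ the *height* of node $j$.

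*Step 1: A limit system.* For a nonempty index set $J$, let $\mathcal L_{v,J}$ be the set of all limits

$$X=\lim_{l\to\infty}\big(W^l-M_lv\mathbf 1_J^\top\big),\qquad W^l\in\mathcal L,\quad M_l\to\infty.$$

Let $u\perp v$ be a unit vector and let $\tau\in\mathbb R$. Apply to $W^l$ a step at the normalization of $u+\tau v/M_l$, and choose a successor in $\mathcal L$. The data of (6) converge to

$$a=X^\top u+\tau\mathbf 1_J,\qquad y=f(u). \tag{9}$$

Passing to a subsequence shows that $X+u(a'-a)^\top\in\mathcal L_{v,J}$ for some minimizer $a'$ of (6) with the data (9). We call this a *biased step*. It does not change $X^\top v$.

Suppose that the largest height of a sequence $W^l\in\mathcal L$ tends to infinity. Along a subsequence, the distance of each height from the largest one is bounded or tends to infinity. Let $J$ collect the indices of the first kind. We claim that $\mathcal L_{v,J}\ne\emptyset$. Two operations are needed.

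First, $\mathcal L$ is closed under *clipping by $\Theta\ge0$ at $u$*, that is,

$$w_j\mapsto w_j-\min\{\sigma(u^\top w_j),\Theta\}u,$$

provided that $\sum_j\sigma(u^\top w_j-\Theta)\ge f(u)$. Indeed, take the largest $\Theta'\in[0,\Theta]$ for which the clipped state lies in $\mathcal L$. If this state differs from the one for $\Theta$, its residual is negative. A small step then increases $\Theta'$ by Lemma 5(a), a contradiction.

Second, among the states of $\mathcal L$ with given heights, one of least norm has $r\ge0$ on $v^\perp$, because a step with negative residual reduces the norm. Its columns therefore satisfy $\|\pi_{v^\perp}w_j\|\le\max_{\|u\|=1}f(u)$.

Now clip $W^l$ at $v$ by the maximum of zero and the heights outside $J$. This is allowed for large $l$. The heights become $M_l+O(1)$ on $J$, with $M_l\to\infty$, and nonpositive outside $J$. Clip at $-v$ until the output at $-v$ is at most $f(-v)$, and then apply the second operation. The resulting matrices $W^l-M_lv\mathbf 1_J^\top$ are bounded, which proves the claim.

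*Step 2: $\mathcal L_{v,J}$ is empty if $|J|=1$.* Let $J=\{1\}$, and suppose that $\mathcal P=\pi_{\mathcal U}\mathcal L_{v,J}$ is nonempty. Write its elements as $P=[p_1,\dots,p_n]$, and put $P^*=\pi_{\mathcal U}W^*$. Elements of $\mathcal P$ are limits of projections of states in $\mathcal L$. By Lemma 6, they have distance at least $\delta_{\mathcal U}$ from every permutation of $P^*$. We will contradict this.

We use only unit inputs $u\in\mathcal U$, and we put $g(u)=\sum_{j\ge2}\sigma(p_j^\top u)$. Since $a_1$ is arbitrary in (9), two moves are available within $\mathcal P$.

- *Lowering.* For any $\theta>0$, replace $p_1$ by $p_1-\theta u$ and clip the other columns by $\theta$ at $u$. To realize this, take $\lambda$ small and solve (7) for $a_1>\theta$.
- *Raising.* If $f(u)>g(u)$, take $a_1$ very negative. Then $p_1$ stays fixed, and the other columns move as in Lemma 5(b).

As $p_1^*$ and $p_2^*$ are independent, there is an open arc $I$ of length greater than $\pi$ on which $f\ge f_0>0$. Let $\Omega$ be the open set of all $P$ such that $\inf_I(f-g)>0$ and $p_2,\dots,p_n$ satisfy the conditions of Lemma 1(b).

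We first enter $\Omega$. Lowering with large $\theta$ along both signs of an orthonormal basis of $\mathcal U$ gives $p_2=\dots=p_n=0$. A small raising move then makes these columns equal to a nonzero vector $p$, with $\sum_{j\ge2}\|p_j\|<f_0$.

Suppose that at least two of these columns still equal $p$, while the remaining ones and $p$ are pairwise independent. The arc $I$ contains a vector orthogonal to $p$. Near it, choose $u(s)\in I$ with $p^\top u(s)=-s$. By Lemma 5(d), an arbitrarily small raising move adds a positive multiple of $u(s)$ to exactly one of the columns equal to $p$. That column becomes independent of $p$. All earlier independence relations and the bound by $f_0$ persist. Repeating this, we reach a point of $\mathcal P\cap\Omega$.

Next, membership in $\mathcal P$ is locally constant on $\Omega$. Fix $P_0\in\Omega$. By Lemma 1(b), there are finitely many $u_i\in I$, none orthogonal to $p_2,\dots,p_n$, such that the matrices $G_i=u_i\chi_i^\top$ span the planar matrices with zero first column. Here $\chi_i$ is the pattern of $P_0$ at $u_i$, with its first entry set to zero. Since $I$ is longer than a half circle, we can also arrange that the $u_i$ positively span $\mathcal U$.

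Throughout a neighborhood of $P_0$, raising and lowering realize the translations by $\theta G_i$ and by $-\theta(G_i+u_ie_1^\top)$ for all $\theta$ in a fixed interval $(0,\theta_0]$. The convex cone generated by these directions contains every $-u_ie_1^\top$. It therefore contains every $ue_1^\top$ with $u\in\mathcal U$, then every $\pm G_i$, and thus all planar matrices. Any small displacement is consequently a finite sum of small available translations. So $\mathcal P$ contains either all points near $P_0$ or none.

It follows that $\mathcal P$ contains a connected component of $\Omega$. Within this component, $p_1$ is unrestricted, and we can shrink the other columns until $\sum_{j\ge2}\|p_j\|<f_0$. Their lifted angles, taken in a fixed cyclic order, range over an open convex set. The condition on opposite pairs removes finitely many affine subspaces of codimension two, which leaves this set connected.

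We can therefore rotate $p_2,\dots,p_n$ to the directions of $p_2^*,\dots,p_n^*$, in a suitable order. Adjusting the lengths, we reach a permutation of $[p_1^*,sp_2^*,\dots,sp_n^*]$ with $s>0$ small. This matrix remains in $\Omega$ for all $s<1$, since $g\le sf$. Letting $s\to1$ gives the contradiction.

Define the *gap* of a state along $v$ as its largest height minus the maximum of zero and its second largest height. By Steps 1 and 2, the gap along any admissible direction is bounded above on $\mathcal L$.

*Step 3: $\mathcal L_{v,J}$ is empty if $|J|\ge2$.* Suppose that $X\in\mathcal L_{v,J}$. Fix a unit vector $u\in\mathcal U$ with $y=f(u)>0$, and put $b=X^\top u$. We use biased steps at this $u$ only.

Choose $\theta>0$ larger than all $b_j$ with $j\notin J$. For small $\lambda$, we can solve (7) for $\tau$ with $b_j+\tau>\theta$ on $J$. This step subtracts $\theta$ from every $b_j$ with $j\in J$, and it makes all other $b_j$ nonpositive. Call it a *reset*. It preserves the differences within $J$.

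After a reset, take $\tau=-\max_{j\in J}b_j-s$. The residual is $y$, and Lemma 5(d) lets us raise exactly one of the largest entries in $J$. Some $i\in J$ now satisfies $b_i-b_j\ge g_0>0$ for all $j\in J\setminus\{i\}$.

Fix $\lambda$ with $\lambda y<g_0$. After another reset, the step with $\tau=-b_i$ has $S\cap J=\{i\}$ by Lemma 5(b). It increases all these differences by at least $y/(1/\lambda+n)$. By repetition, they exceed any given $G$, while $X^\top v$ stays fixed.

Choose $\alpha>0$ so small that the normalization $v'$ of $v+\alpha u$ is admissible. The states $W^l\in\mathcal L$ approximating the resulting $X$ satisfy

$$W^{l\top}(v+\alpha u)=M_l\mathbf 1_J+X^\top v+\alpha b+o(1).$$

For large $l$, their gap along $v'$ is at least $(\alpha G-C)/\sqrt{1+\alpha^2}$, with $C$ independent of $G$. This contradicts the boundedness of the gap.

Thus the heights along every admissible direction are bounded above on $\mathcal L$. These directions form a nonempty open symmetric set, so $\mathcal L$ is bounded. ∎

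**Theorem 1.** *Every invariant set contains an element of $\mathbb W^*$.*

*Proof.* Suppose that $\mathcal L$ is invariant and does not meet $\mathbb W^*$. By Lemma 7, it is compact. Fix a regular plane $\mathcal U$ and a unit vector $v\perp\mathcal U$. Let $\mathcal E$ be the set of maximizers of $v^\top w_1$ over $\mathcal L$. Every step at an input in $\mathcal U$ from a state of $\mathcal E$ has a successor in $\mathcal E$. Write $p_j=\pi_{\mathcal U}w_j$ and $p_j^*=\pi_{\mathcal U}w_j^*$.

Every $W\in\mathcal E$ satisfies

$$r=0\quad\text{on}\quad\mathcal H=\{u\in\mathcal U:p_1^\top u>0\}. \tag{10}$$

Otherwise, a slight tilt along $v$ gives a unit vector $u'$ with $w_1^\top u'>0$ and $r(u')\,v^\top u'>0$. By Lemma 5, every successor at $u'$ has a larger value of $v^\top w_1$, which is impossible.

Some $W\in\mathcal E$ has $p_1\ne0$. To see this, take $W\in\mathcal E$ of least norm, so that $r\ge0$ on $\mathcal U$, and suppose that $p_1=0$. On $\mathcal U$, the function $f$ has $n$ lines of nondifferentiability, whereas $h(W,\cdot)$ has at most $n-1$. Hence $r(u)>0$ for some unit $u\in\mathcal U$. By Lemma 5(b), a step at $u$ makes $p_1$ nonzero.

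Now consider any $W\in\mathcal E$ with $p_1\ne0$. At least $n-1$ of the lines $(p_j^*)^\perp$ meet $\mathcal H$, and the gradient of $f$ jumps by $\pm p_j^*$ across each of them. Inside $\mathcal H$, only the nodes $2,\dots,n$ of $W$ can produce such jumps. By (10), exactly $n-1$ lines meet $\mathcal H$, and each is matched by exactly one node. After relabeling the ideal columns,

$$p_j=\pm p_j^*\quad(j\ge2),\qquad p_1\ \text{is collinear with}\ p_1^*. \tag{11}$$

Since $\sigma(a)-\sigma(-a)=a$, the residual is linear on $-\mathcal H$. It vanishes on the boundary line, so it is either identically zero or nowhere zero on $-\mathcal H$.

In the second case, choose a unit $u\in-\mathcal H$ with $p_2^\top u>0$. A small step at $u$ leaves $p_1$ fixed and changes $p_2$ by an arbitrarily small nonzero amount. The new state in $\mathcal E$ violates (11), which allows only finitely many values of $p_2$.

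Hence $r=0$ on all of $\mathcal U$. Comparing the jumps across $p_1^\perp$ gives $p_1=\pm p_1^*$. It follows that $r(u)=\sum_{j:\,p_j=-p_j^*}u^\top p_j^*$ on $\mathcal U$. Since the plane is regular, this sum is empty. Thus $\pi_{\mathcal U}W$ is a permutation of $\pi_{\mathcal U}W^*$, and Lemma 6 shows that $\mathcal L$ meets $\mathbb W^*$, a contradiction. ∎

### C. Simultaneous steering of all initial states

Theorem 1 will give inputs that steer a given state. A fixed dataset, however, must steer all states at once. We find such inputs by a probabilistic argument. In this subsection, the single inputs are independent and uniform on the ball of radius $r_0$. This is a special case of Assumption 1 with $N_1=1$.

**Proposition 1.** *For every fixed $W_0$, almost surely all elements $W_T$ of $\Phi_T(\{W_0\})$ are permutations of one another. Moreover,*

$$\mathbb E\,d(W_T)^2\le C\rho^Td(W_0)^2, \tag{12}$$

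*with constants independent of $W_0$ and $T$.*

*Proof.* Only Lemma 5(b) can give several successors. Fix $W$. For almost every $u$, the equality $a_i=a_j$ implies $w_i=w_j$. An optimal $S$ consists of largest entries of $a$, so optimal sets of equal size give successors that differ by a permutation. For fixed $u$, two sets of different sizes have the same value in (8) for at most one $\lambda$. Induction on $T$ proves the first assertion.

Fix $\delta>0$ and let $\mathcal G_0=\{d<\delta\}$. Let $\mathcal G_{l+1}$ consist of $\mathcal G_l$ and the states for which some step has all its successors in $\mathcal G_l$. These sets are open by upper semicontinuity. If all successors of a step lie in $\bigcup_l\mathcal G_l$, then by compactness they lie in a single $\mathcal G_l$. The complement of the union is therefore empty or invariant. By Theorem 1, it is empty.

From any compact subset of $\mathcal G_l$, the probability of visiting $\mathcal G_0$ within $l$ steps has a positive lower bound. This follows by induction on $l$. Indeed, each point of $\mathcal G_{l+1}$ has a compact neighborhood that either lies in $\mathcal G_l$ or is mapped into a fixed compact subset of $\mathcal G_l$ by a set of inputs of positive probability. Finitely many such neighborhoods cover a given compact set.

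Every compact set lies in some $\mathcal G_l$. Break ties by a fixed ordering of the sets $S$, and apply Lemma 4 to $X_t=d(W_{tT_0})^2$. Its first two conditions follow from Lemma 2(a) and (5). The third holds because $\delta$ is arbitrary and $d$ grows by at most $2^{T_0}$ until the next multiple of $T_0$. Together with Lemma 2(a), this proves (12). ∎

The exceptional events in Proposition 1 depend on $W_0$, and discontinuous steps can break a set of states into many pieces. The next proof shows that this fragmentation is slower than the decay in (12).

**Theorem 2.** *For all $s,\delta>0$, there is a finite sequence of single inputs of norm at most $r_0$ under which every trajectory with $d(W_0)\le s$ ends in $\{d<\delta\}$.*

*Proof.* *Step 1: Branches.* A *branch* is a nonexpansive affine map restricted to a closed convex polyhedron. For fixed $(u,\lambda)$, the successor relation is a union of at most $M=2^n+3^n$ branches.

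For $r\ge0$, there is one branch for each $S$. The condition $r\ge0$ and the comparisons in (8) are systems of affine inequalities. For $r\le0$, there is one branch for each partition of the indices according to $a_j\ge\theta$, $0\le a_j\le\theta$ and $a_j\le0$. Here $\theta\ge0$ is affine by (7). In both cases, the linear part of $a\mapsto a'$ is block diagonal, with blocks of the form $\mathrm I$, $0$ and $\mathrm I-\mathbf 1\mathbf 1^\top/(1/\lambda+\|\mathbf 1\|^2)$. These have norm at most one.

Consequently, $\Phi_T$ is a union of at most $M^T$ branches.

*Step 2: A covering claim.* We claim that there is an integer $l$ with the following property. For every compact $A$ of diameter at most $1/l$, there are $T\in\{1,\dots,l\}$ and a random variable $Y$ such that $\Phi_T(A)$ is almost surely covered by finitely many compact sets $B_i$ of diameter at most $1/l$, with

$$\sum_i\bar d(B_i)^2\le Y,\qquad\mathbb EY\le\tfrac12\bar d(A)^2. \tag{13}$$

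Suppose that for every $l$ there is a counterexample $A_l$. By Step 1 and Lemma 2(a), the images of $A_l$ under the branches always form a cover of the required diameter with

$$\sum_i\bar d(B_i)^2\le(4M)^T\bar d(A_l)^2. \tag{14}$$

For fixed $T$, we use (14) on events whose probability tends to zero as $l\to\infty$. Their contribution to $\mathbb EY$ is $o(\bar d(A_l)^2)$. Along a subsequence, either $\bar d(A_l)\to0$ or $\bar d(A_l)\ge c>0$.

In the first case, choose $T$ with $\mathbb E\|Q_T\|^2<1/2$. For large $l$, the set $A_l$ lies near a single element of $\mathbb W^*$. With probability tending to one, $2\bar d(A_l)<\mu$. By Lemma 2(b), $\Phi_T(A_l)$ then has diameter at most $1/l$, and we can take $Y=\|Q_T\|^2\bar d(A_l)^2$. Hence (13) holds for large $l$, a contradiction.

In the second case, choose $X_l\in A_l$. Let $\mathcal V$ be the vector space of affine functions $\varphi:\mathbb R^{m\times n}\to\mathbb R$ for which $l\varphi(X_l)$ is bounded. Pass to a subsequence that maximizes $\dim\mathcal V$. Then

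$$l\,|\varphi(X_l)|\to\infty\quad\text{for every affine }\varphi\notin\mathcal V, \tag{15}$$

since otherwise a further subsequence would enlarge $\mathcal V$.

The space $\mathcal V$ contains no nonzero constant. Its common zero set $\mathcal A$ is therefore a nonempty affine subspace, and $X_l$ has distance $O(1/l)$ from $\mathcal A$. Hence there are $K$ and $Z_l\in\mathcal A$ such that $A_l$ lies in the closed ball of radius $K/l$ around $Z_l$. The constant $K$ is fixed before $T$ is chosen.

Fix $T$ and the inputs. The domains of the branches of $\Phi_T$ are defined by finitely many affine inequalities $\varphi\ge0$. By (15), for large $l$ each such $\varphi$ either vanishes on $\mathcal A$ or has no zero in that ball. Every branch whose domain meets $A_l$ is then defined on a neighborhood of $Z_l$ in $\mathcal A$.

Almost surely, the first assertion of Proposition 1 holds at all points of a fixed countable dense subset of $\mathcal A$. By continuity, the values of these branches at $Z_l$ are permutations of one element $Z_l'\in\Phi_T(\{Z_l\})$. Since branches are nonexpansive, $\Phi_T(A_l)$ lies in at most $n!$ balls of radius $K/l$, centered at the permutations of $Z_l'$. These balls are the union of at most $K'$ compact sets of diameter at most $1/l$, where $K'$ depends only on $K$, $m$ and $n$.

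Thus, with probability tending to one, we can take $Y=K'(d(Z_l')+K/l)^2$. By (12) and $\bar d(A_l)\ge c$,

$$\limsup_{l\to\infty}\frac{\mathbb EY}{\bar d(A_l)^2}\le2K'C\rho^T.$$

Since $K'$ does not depend on $T$, the right-hand side is below $1/2$ for a suitable $T$. This contradiction proves the claim.

*Step 3: Conclusion.* Let $q_t$ be the supremum of $\mathbb E\,\bar d(\Phi_t(A))^2/\bar d(A)^2$ over the compact sets $A$ of diameter at most $1/l$ with $\bar d(A)>0$. Lemma 2(a) gives $q_t\le4^t$. Conditioning on the first $T$ inputs and applying (13) yields

$$q_t\le\tfrac12\max_{1\le T\le l}q_{t-T},\qquad t\ge l.$$

Hence $q_t\to0$. The set $\{d\le s\}$ is a finite union of compact sets of diameter at most $1/l$, so $\mathbb EF_t(s)^2\to0$. For large $t$, some input sequence therefore has $F_t(s)<\delta$. ∎

## IV. MHE-based FNN training

We return to an arbitrary window length $N_1$ and to inputs satisfying Assumption 1. We first show that a long block is likely to contract the error on the whole state space, and then treat the periodic schedule.

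### A. Contraction over a block

**Proposition 2.** *Let $W^*$ be regular. Then $\mathbb EF_T(s)^2\le C\rho^Ts^2$ for all $s\ge0$ and $T\ge0$.*

*Proof.* Take a sequence from Theorem 2 and complete each of its inputs to a mini-batch by adding zero inputs. Append zero mini-batches until the length is a multiple of $T_0$. Zero inputs do not affect the error-free cost (2). By upper semicontinuity, the steering property holds on a neighborhood of this sequence, and that neighborhood has positive probability.

Apply Lemma 4 to $X_t=F_{tT_0}(s)^2$. At time $tT_0$, all trajectories under consideration lie in $\{d^2\le X_t\}$, and the later inputs are independent of $X_t$. The three conditions therefore follow from Lemma 2(a), from (5), and from the preceding paragraph. Lemma 2(a) covers the times between multiples of $T_0$. ∎

**Lemma 8.** *For every regular $W^*$ there are $T\ge1$ and $\eta>0$ such that, with probability at least $1-1/(4T)$, a block of $T$ mini-batches has the following property. For all ideal weights $\widetilde W$ with $\|\widetilde W-W^*\|<\eta$, all $\bar\epsilon\ge0$, all errors bounded by $\bar\epsilon$, and all trajectories,*

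$$d(W_T,\widetilde W)\le\tfrac12d(W_0,\widetilde W)+\bar\epsilon/\eta. \tag{16}$$

*Proof.* Call a block *good* if, with respect to $W^*$,

$$\mu>T^{-3},\quad\|Q_T\|\le\tfrac12,\quad\beta_T\le\tfrac1{16},\quad\gamma\sum_if(u_i)^2<T^3,\quad F_T(T^2)<\tfrac18T^{-3}.$$

By Lemma 3, Proposition 2 and Markov's inequality, a block fails to be good with probability $O(T^{-2})$. Put $b_T=2\|W^*\|+2+T^{3/2}$. Fix $T$ so large that this probability is less than $1/(4T)$ and $4b_T\le T^2-1$.

Fix a good block. Choose $\eta_0\in(0,1]$ with $4T\kappa\eta_0\le T^{-3}$, so small that the following hold whenever $\|\widetilde W-W^*\|\le\eta_0$:

- The margin for $\widetilde W$ exceeds $T^{-3}$, and its activation patterns are those of $W^*$. In particular, $Q_T$ is unchanged.
- $\gamma\sum_ih(\widetilde W,u_i)^2<T^3$.
- If $\bar\epsilon\le\eta_0$, every trajectory with $d(W_0,W^*)\le T^2$ satisfies $d(W_T,\widetilde W)<T^{-3}/8$.

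The last condition can be met by upper semicontinuity.

Write $d_t=d(W_t,\widetilde W)$. By (3),

$$d_T\le\tfrac14d_0+b_T+\sqrt T\kappa\bar\epsilon.$$

If $d_0\ge T^2-1$, then $b_T\le d_0/4$. If $\bar\epsilon\ge\eta_0$, then $b_T\le b_T\bar\epsilon/\eta_0$. In both cases, (16) holds for small $\eta$.

It remains to consider $\bar\epsilon<\eta_0$ and $d_0<T^2-1$. If $d_0\ge T^{-3}/4$, the third condition gives $d_T\le d_0/2$. If $d_0<T^{-3}/4$, Lemma 2(b) gives $d_T\le d_0/2+T\kappa\bar\epsilon$.

Thus every good block has the stated property for some $\eta>0$. For fixed $\eta$, the property defines a semialgebraic, and hence measurable, set of inputs. These sets increase as $\eta$ decreases. For sufficiently small $\eta$, the probability is therefore at least $1-1/(4T)$. ∎

### B. Convergence analysis

We can now state the main result.

**Theorem 3.** *Let $m\ge3$, $n\ge2$, $N_1\ge1$ and $\gamma>0$. Let $\mathcal T$ be a compact set of regular matrices, and let the inputs of the $k$ mini-batches satisfy Assumption 1. There are $C_0,c_0>0$ and $\rho\in(0,1)$, independent of $k$, and a constant $C_k$, such that the following holds with probability at least $1-C_0e^{-c_0k}$.*

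*For every $W^*\in\mathcal T$, every initial state $W_0\in\mathbb R^{m\times n}$, every $\bar\epsilon\ge0$, all fitting errors bounded by $\bar\epsilon$, and every choice of minimizers, the periodic scheme (2) satisfies*

$$d(W_t,W^*)\le C_k\rho^t\,d(W_0,W^*)+C_k\bar\epsilon\qquad\text{for all }t\ge0.$$

*In particular, globally exciting inputs for $\mathcal T$ exist for every window length.*

*Proof.* Cover $\mathcal T$ by finitely many of the open balls provided by Lemma 8. Fix one of them, with its parameters $T$ and $\eta$. Divide an epoch, that is, one pass through the $k$ mini-batches, into $\lfloor k/T\rfloor$ blocks of length $T$ and fewer than $T$ remaining mini-batches.

Put $\xi_i=-1$ if the $i$th block has the property in Lemma 8, and $\xi_i=T$ otherwise. The $\xi_i$ are independent and bounded, and

$$\mathbb E\xi_i\le-1+\frac{T+1}{4T}\le-\frac12.$$

By (16) and Lemma 2(a), the error after the $i$th block is at most $2^{\xi_i}$ times the error before it, plus $\max\{1/\eta,2^T\kappa\}\bar\epsilon$. This holds for all ideal weights in the ball. The remaining mini-batches contribute a factor of at most $2^T$ and an additive term of at most $2^T\kappa\bar\epsilon$.

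Hoeffding's inequality gives $T+\sum_i\xi_i\le-k/(4T)$, except with probability $Ce^{-ck}$. Take a union bound over the finite cover, and let $\rho$ be the largest of the numbers $2^{-1/(4T)}$. On the resulting event, there is a deterministic constant $B_k$ such that

$$d(W_{(l+1)k},W^*)\le\rho^kd(W_{lk},W^*)+B_k\bar\epsilon$$

for all $W^*\in\mathcal T$, all errors and all trajectories. This holds for every $l\ge0$, because every epoch uses the same inputs. Iteration gives

$$d(W_{lk},W^*)\le\rho^{lk}d(W_0,W^*)+\frac{B_k}{1-\rho^k}\,\bar\epsilon.$$

Lemma 2(a) extends the bound to the times within an epoch. ∎

For small fitting errors, the asymptotic gain is much smaller than the constant obtained in this proof. The next result replaces the factor $k$ of [1, Th. 6] by $\log k$ in that regime.

**Corollary 1.** *In the setting of Theorem 3, fix a regular $W^*$. There is $C$, independent of $k\ge2$, such that with probability at least $1-C/k$ the following holds. For some $\epsilon_0>0$ depending on the inputs, every trajectory with $\bar\epsilon\le\epsilon_0$, from any initial state, satisfies*

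$$\limsup_{t\to\infty}d(W_t,W^*)\le C\,\bar\epsilon\log k.$$

*Proof.* We may assume that $k$ is large. Take $T=\lceil C'\log k\rceil\le k$, with $C'$ a large constant. The periodic schedule contains $k$ blocks of $T$ cyclically consecutive mini-batches, and the mini-batches within each block are independent. By Lemma 3, all these blocks satisfy $\|Q_T\|\le1/2$, except with probability $O(1/k)$.

The margin of the whole dataset is almost surely positive. By Theorem 3 with $\mathcal T=\{W^*\}$, the hypothesis of Lemma 2(b) holds at all large times if $\bar\epsilon$ is small enough. Then $d(W_{t+T})\le d(W_t)/2+T\kappa\bar\epsilon$, so the upper limit is at most $2T\kappa\bar\epsilon$. ∎

**Remark 1.** Compactness of $\mathcal T$ cannot be dropped. For any finite input set, there is a regular $W^*$ whose first two columns are so close that they have the same strict signs on all nonzero inputs. Every $W^*+z(e_1-e_2)^\top$ with small $z$ then fits the error-free data and is a fixed point of (2). A related limitation of finite samples is discussed in [9]. The condition on sums in Definition 1 cannot be dropped either: reversing the signs of columns that sum to zero leaves $f$ unchanged.

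**Remark 2.** A network with $m=2$ is covered by appending a third, auxiliary input coordinate whose ideal weights are zero. This preserves regularity and the measured outputs. Theorem 3 applies when the extended inputs satisfy Assumption 1.

**Remark 3.** Theorem 3 concerns global minimizers of (2). For $N_1=1$, Lemma 5 computes one by sorting the entries of $W^\top u$, in $O(mn+n\log n)$ operations per step.

## V. Conclusion

We proved robust global exponential stability of regularized MHE-based training for two-layer ReLU networks with unit output weights. One finite input set works for all initial states, all bounded fitting errors, and all ideal weights in a compact set of regular matrices. Neither a locally observable neighborhood nor a projection onto an observable subspace has to be known.

The number of samples is not quantified and may be far larger than the $mn$ samples that suffice for local observability [1]. Explicit bounds on this number, and extensions to biases and trainable output weights, remain open.
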